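\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}

\title{A Doubling Proof of the Trade-off between Watermark Strength and Speculative Sampling Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased watermarking and speculative sampling both change how a language model draws its next token while leaving the distribution of that token intact. Hu and Huang proved that, on a vocabulary of at least three tokens, no non-trivial watermark can be reproduced exactly by a speculative sampler that always keeps the optimal acceptance rate. Their proof derives a system of functional equations and solves it by dyadic induction and monotone approximation. We give a short, self-contained proof of the full theorem that needs none of these steps. A table with three rows shows that any change the watermark makes to one probability reappears, twice as large, in another. Since probabilities are bounded, there is no change. The same table gives a quantitative version of the theorem, with a constant independent of the vocabulary size.
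\end{abstract}

\section{Introduction}

A provider of a large language model wants its text to be fast to generate and easy to attribute. Speculative sampling \citep{leviathan,chen} serves the first goal: a small draft model proposes tokens, and the target model keeps as many as it can without altering its output distribution. Unbiased watermarking \citep{unbiased} serves the second: a secret random code perturbs the output distribution in a way that averages to zero.

\citet{huhuang} showed that the two goals conflict. According to their no-go theorem, a speculative sampler cannot maintain both a non-trivial watermark and the acceptance rate, for all target and draft distributions, once there are three or more tokens. Later work has found ways around the theorem by changing its requirements \citep{he,liu,sander}, but we know of no proof other than the original.

That proof has several stages. Two lemmas identify the draft watermark with the target watermark. The dual formula for total variation then yields three sign conditions. These are used to build one function per token and to verify four properties of the functions. A third lemma shows that the functions coincide, computes them on dyadic rationals by induction, and passes to real arguments by monotonicity. This leads us to ask:

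\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\itshape Can the obstruction be read directly from a few explicit distributions, without solving for the reweighting function?}}
\end{center}

It can. Our contributions are the following.
\begin{itemize}
\item We prove the no-go theorem at full strength by comparing the three distributions $(p,1-p,0)$, $(0,1-p,p)$ and $(p,1-2p,p)$. The proof has two short steps and relies on no earlier result. The first condenses the opening reduction of \citet{huhuang}, and the second replaces the rest of their argument.
\item We show that the same proof tolerates errors. If strength and efficiency are both nearly maintained, then the watermark barely moves the probability of any token.
\end{itemize}

\section{Preliminary}

Let $\Sigma$ be a finite vocabulary and $\Delta_\Sigma$ the set of distributions on it. The overlap of $P,Q\in\Delta_\Sigma$ is
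\begin{equation}\label{eq:overlap}
\alpha(P,Q)=\sum_{i\in\Sigma}\min(P(i),Q(i))=1-\frac12\sum_{i\in\Sigma}|P(i)-Q(i)|=1-\TV(P,Q).
\end{equation}
Standard speculative sampling \citep{leviathan,chen} turns a draft token with distribution $Q$ into an output token with distribution $P$, and the two tokens agree with probability $\alpha(P,Q)$.

A watermark code is a random element $E$ of an arbitrary measurable space, and $\E$ denotes expectation over $E$. A \emph{reweighting function} $R$ assigns to each $P\in\Delta_\Sigma$ a distribution $R_E(P)\in\Delta_\Sigma$ that depends measurably on $E$. No regularity in $P$ is assumed. We call $R$ \emph{unbiased} if $\E[R_E(P)]=P$ for every $P$, and \emph{trivial} if, for every $P$, we have $R_E(P)=P$ almost surely.

Further discussion of earlier work, including the sources of the ideas we use, is in Appendix~\ref{se:related}.

\section{Two Reweight Framework}

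We recall the setting of \citet{huhuang}. The target distribution $P$ is watermarked by an unbiased reweighting function $R$. The draft distribution $Q$ is watermarked by a second reweighting function $R'$, which uses the same code and may be biased.

A draft token $i$ is drawn from $R'_E(Q)$. A \emph{speculative process} then outputs token $j$ with probability $A(j|i)$, where $A$ is any transition kernel that depends on $P$, on $Q$ and measurably on $E$. Given the code, the output has distribution
\[
\widehat R_E(P)(j)=\sum_{i\in\Sigma}A(j|i)\,R'_E(Q)(i),
\]
whose dependence on $Q$ is left implicit. The \emph{sampling efficiency} is the probability that the output equals the draft:
\[
\operatorname{eff}(P,Q)=\E\Big[\sum_{i\in\Sigma}A(i|i)\,R'_E(Q)(i)\Big].
\]

\section{No-go Theorem}

\begin{theorem}[No-go Theorem, \citet{huhuang}]\label{thm:nogo}
Let $|\Sigma|>2$. In the two reweight framework, suppose that every pair $P,Q\in\Delta_\Sigma$ satisfies
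\begin{enumerate}
\item (watermark strength) $\widehat R_E(P)=R_E(P)$ almost surely, and
\item (sampling efficiency) $\operatorname{eff}(P,Q)=\alpha(P,Q)$.
\end{enumerate}
Then $R$ and $R'$ are both trivial.
\end{theorem}

\begin{remark}[The third token is needed]
On $\Sigma=\{1,2\}$, take $E$ uniform on $[0,1]$. Let $R_E(P)=R'_E(P)$ be the point mass at $1$ if $E\le P(1)$ and at $2$ otherwise, and let $A$ output the token selected by $R_E(P)$. Draft and output agree with probability $1-|P(1)-Q(1)|=\alpha(P,Q)$, so this non-trivial watermark meets both conditions.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Call the random vector $D(P)=R_E(P)-P$ the \emph{shift} of $P$. Identities between random variables are meant almost surely, and we only ever combine finitely many of them.

\medskip\noindent\textbf{Step 1: equal probabilities have equal shifts.}
Given $E$, the probability that draft and output both equal $i$ is at most $\min(\widehat R_E(P)(i),R'_E(Q)(i))$. Summing over $i$ and averaging over $E$, conditions 1 and 2 give $\alpha(P,Q)\le\E\,\alpha(R_E(P),R'_E(Q))$. By \eqref{eq:overlap}, this says
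\begin{equation}\label{eq:contract}
\sum_{i}\E\big|R_E(P)(i)-R'_E(Q)(i)\big|\;\le\;\sum_i\big|P(i)-Q(i)\big|.
\end{equation}
Taking $P=Q$ shows that $R'_E(Q)=R_E(Q)$, so we may drop the prime. Since $R$ is unbiased and $\E|X|\ge|\E X|$, each term on the left of \eqref{eq:contract} is at least the matching term on the right. Matching terms are therefore equal, which gives the first of three rules:
\begin{itemize}
\item[(a)] If $P(i)=Q(i)$, then $D(P)(i)=D(Q)(i)$.
\item[(b)] If $P(i)=0$, then $D(P)(i)=0$, because $R_E(P)(i)$ is nonnegative with mean zero.
\item[(c)] The entries of $D(P)$ sum to zero, because $R_E(P)$ and $P$ are distributions.
\end{itemize}

\medskip\noindent\textbf{Step 2: every shift can be doubled.}
Let $M=\sup_{P,i}\E|D(P)(i)|$, so that $M\le1$. Fix $P$ and $i$, and put $p=P(i)$ and $Z=D(P)(i)$. Choose two further tokens $j,k$, and consider the following distributions supported on $(i,j,k)$:
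\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccc|ccc}
 &\multicolumn{3}{c|}{\text{probability}}&\multicolumn{3}{c}{\text{shift}}\\
 & i&j&k& i&j&k\\\hline
P_1 & p&1-p&0 & \boxed{Z}&-Z&0\\
P_2 & 0&1-p&p & 0&\boxed{-Z}&Z\\
P_3\ \ (\text{if }p\le\tfrac12) & p&1-2p&p & \boxed{Z}&-2Z&\boxed{Z}
\end{array}
\end{equation}
The shifts are filled in row by row. Each boxed entry is copied, by (a), from $P$ or from an earlier row. Tokens of probability zero have shift zero by (b). The one remaining entry is then forced by (c).

If $p\le\frac12$, the entry $-2Z$ shows that $\E|Z|\le M/2$. If $p>\frac12$, apply the case just proved to $P_1$ and the token $j$, which has probability $1-p<\frac12$ and shift $-Z$. Again $\E|Z|\le M/2$.

As $P$ and $i$ were arbitrary, $M\le M/2$, so $M=0$. Hence $R'_E(P)=R_E(P)=P$ almost surely, for each $P$.
\end{proof}

\section{Approximately Maintaining Watermark Strength and Sampling Efficiency}

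The proof of the no-go theorem is complete. Because it uses rule (a) only four times, it also shows what happens when the two conditions hold up to small errors.

\begin{theorem}[Quantitative Trade-off]\label{thm:robust}
Let $|\Sigma|>2$ and $\gamma,\varepsilon\ge0$. In the two reweight framework, suppose that every pair $P,Q\in\Delta_\Sigma$ satisfies
\[
\E\,\TV\big(\widehat R_E(P),R_E(P)\big)\le\gamma,
\qquad
\operatorname{eff}(P,Q)\ge\alpha(P,Q)-\varepsilon.
\]
Then $\E|R_E(P)(i)-P(i)|\le20(\gamma+\varepsilon)$ for every $P\in\Delta_\Sigma$ and $i\in\Sigma$.
\end{theorem}

Informally, each boxed entry of \eqref{eq:table} is now copied with a small error, and a shift much larger than that error would still nearly double. The details are in Appendix~\ref{se:proofs}.

\begin{remark}[The linear rate is optimal]
Let $X_E(P)$ be the inverse transform sample of $P$ from a uniform code $E$. For $\theta\in[0,1]$, set $R_E(P)=R'_E(P)=(1-\theta)P+\theta\,\delta_{X_E(P)}$, and run standard speculative sampling from $R_E(Q)$ to $R_E(P)$. These two distributions overlap by at least $(1-\theta)\alpha(P,Q)$, so the hypotheses hold with $\gamma=0$ and $\varepsilon=\theta$. A token of probability $\frac12$ has a shift of size exactly $\theta/2$.
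\end{remark}

\section{Conclusion}

Maintaining both watermark strength and sampling efficiency forces the shift of each token to depend only on that token's own probability. With three tokens, a shift can then be copied onto two of them at once, and the third must absorb twice the amount. This observation proves the no-go theorem and its quantitative form.

\appendix

\section{Related Works}\label{se:related}

\subsection{Watermarking under Speculative Sampling}

The framework and Theorem~\ref{thm:nogo} are due to \citet{huhuang}, whose paper is the closest to this one. The ideas of Step~1 are also theirs: bound the acceptance rate by the overlap, set $P=Q$, and examine the case of equality. Rule (a) is the first of their three sign conditions. We obtain it by a termwise comparison instead of duality, and we do not need the other two, which express monotonicity. Their functions $F_i$ and their functional equation lemma are replaced by the table \eqref{eq:table}. Taking the supremum of \emph{expected} shifts also removes any need to make infinitely many almost sure identities hold at once.

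\citet{he} measure watermark strength by an expected Kullback--Leibler divergence, and attain its maximum at full efficiency by making acceptance pseudorandom. \citet{sander} keep the acceptance rate while watermarking replacement tokens with the leftovers of the draft's exponential race. Neither requires the output, given the code, to follow a prescribed distribution $R_E(P)$. \citet{liu} improve acceptance by using several drafts. All of these results are consistent with Theorem~\ref{thm:nogo}.

\subsection{Correlated Sampling and Functional Equations}

When every $R_E(P)$ is a point mass, the problem becomes one of correlated sampling, where the optimal overlap is known to be unattainable for all pairs at once \citep{bavarian,angel,daliri}. At $p=\frac12$, the rows of \eqref{eq:table} are the three distributions used for this purpose in \citep[Section~3.2]{daliri}. That triple alone cannot prove Theorem~\ref{thm:nogo}, since a non-trivial watermark may leave all three distributions unchanged.

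For a deterministic map of the simplex to itself, the fact that rules (a)--(c) force the identity is the one-expert case of the allocation theorem of Acz\'el and Wagner; see \citep{aczel}. Doubling is a classical way to show that a bounded additive function vanishes, and it underlies the stability theorem of \citet{hyers}. We borrow that idea, but use neither theorem.

\section{Proofs}\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Put $\eta=4(\gamma+\varepsilon)$, and define $D$ and $M$ as before. The overlap bound in Step~1 gives $\alpha(P,Q)-\varepsilon\le\E\,\alpha(\widehat R_E(P),R'_E(Q))$. By \eqref{eq:overlap} and the triangle inequality,
\[
\E\|R_E(P)-R'_E(Q)\|_1\le\|P-Q\|_1+2\varepsilon+2\gamma .
\]
Combining this bound with its own case $P=Q$ yields
\[
\E\|R_E(P)-R_E(Q)\|_1\le\|P-Q\|_1+\eta .
\]
By unbiasedness, each coordinate contributes at least as much on the left as on the right, so no coordinate has an excess above $\eta$. Rule (a) thus becomes
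\begin{equation}\label{eq:approx}
P(i)=Q(i)\implies\E|D(P)(i)-D(Q)(i)|\le\eta,
\end{equation}
while rules (b) and (c) remain exact.

Fix $P$ and $i$, and define $p$, $j$, $k$ and $P_1$ as in Step~2. By (b) and (c), $D(P_1)=(Z_1,-Z_1,0)$ for some random variable $Z_1$, and \eqref{eq:approx} gives $\E|D(P)(i)|\le\E|Z_1|+\eta$.

To bound $\E|Z_1|$ we may assume $p\le\frac12$, since exchanging the names of $i$ and $j$ in $P_1$ replaces $(p,Z_1)$ by $(1-p,-Z_1)$. By (b) and (c), we can write
\[
D(P_2)=(0,-Z_2,Z_2),\qquad D(P_3)=(Z_3,-Z_3-Z_4,Z_4).
\]
In the identity
\[
2Z_1=(Z_3+Z_4)+(Z_1-Z_3)+(Z_1-Z_2)+(Z_2-Z_4),
\]
the first bracket has expected absolute value at most $M$, and each of the others at most $\eta$ by \eqref{eq:approx}. So $\E|Z_1|\le(M+3\eta)/2$. Taking the supremum over the original $P$ and $i$ gives $M\le(M+5\eta)/2$, that is, $M\le5\eta=20(\gamma+\varepsilon)$.
\end{proof}

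\section{Limitation}

Like the original theorem, both results concern a single draft token and need their hypotheses for all pairs $P,Q$. They do not bound the loss for a particular pair of models. Theorem~\ref{thm:robust} controls each token separately rather than the total variation between $R_E(P)$ and $P$, and we have not optimized the constant $20$.

\end{document}
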